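# State-Optimal Complementation of Emerson-Lei Automata into (Generalized) Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every satisfiable Emerson-Lei acceptance condition and every $n\ge1$, we determine the exact number of states needed in the worst case to complement an $n$-state automaton into a Büchi automaton, and into a generalized Büchi automaton. Automata are transition-based, may have parallel transitions, and read arbitrary finite alphabets. Without parallel transitions, the lower bounds hold with one more input state. The construction replaces level rankings by saturated transition profiles, which depend only on the models of the condition. For $k$ colours, it has at most $(cn)^{n\binom{k}{\lfloor k/2\rfloor}}$ states for an absolute constant $c$. This improves the previous bound $O(n^{2^k}(0.76nk)^{n2^k})$ and is tight up to the value of $c$, uniformly in $n$ and $k$. For generalized Rabin automata, we obtain explicit formulae for the optimum.

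## 1 Introduction

Language inclusion tests for $\omega$-automata and decision procedures for several logics depend on complementation. Its cost is well understood for Büchi automata (BAs): Schewe's construction [19] meets Yan's lower bound [23] of roughly $(0.76n)^n$ up to a polynomial factor. Tight bounds are also known for generalized Büchi automata (GBAs) [20] and, up to a factor $O(n)$, for parity automata [21]. Each of these results uses a data structure designed for its acceptance condition.

Transition-based Emerson-Lei automata (TELAs) [10] allow any Boolean combination of requirements that a colour occur finitely or infinitely often. Havlena, Lengál, and Šmahlíková [13] complement a TELA with $n$ states and $k$ colours into a GBA with
$$O\big(n^{2^k}(0.76nk)^{n2^k}\big)$$
states. They put the condition into disjunctive normal form and use their bound $O(n^r(0.76\ell n)^{nr})$ for $r$ generalized Rabin pairs with $\ell$ Inf atoms each. Both bounds are listed as the best known in the recent paper [2].

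We give one construction that is exactly optimal in the worst case for each acceptance condition. Our results are the following.

1. For every satisfiable condition $\alpha$, we define numbers $B_\alpha(n)$ and $G_\alpha(n)$ by counting certain finite graphs. Every $n$-state TELA with condition $\alpha$ has a complement BA with $B_\alpha(n)$ states and a complement GBA with $G_\alpha(n)$ states (Section 3).

2. For every such $\alpha$ and every $n\ge1$, some $n$-state TELA requires exactly these numbers of states (Theorem 15). This TELA has parallel transitions. If those are forbidden, as in [13], then $n+1$ states suffice for the same lower bounds.

3. For generalized Rabin automata, we compute both numbers explicitly. For fixed $r,\ell\ge1$, they are $\Theta(n^{1+r/2}(\beta_\ell n)^{nr})$, where $\beta_1\approx0.76$, $\beta_2\approx1.18$, and $\beta_\ell/\ell$ decreases to $1/\mathrm e$. This is exponentially below the bound of [13] for every $\ell\ge2$ (Section 5.1).

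4. With $W=\binom{k}{\lfloor k/2\rfloor}$, the maxima of both numbers over all conditions on $k\ge1$ colours lie between $(n/\mathrm e)^{nW}$ and $(cn)^{nW}$ for an absolute constant $c$. So the exponent of [13] shrinks by a factor $\Theta(\sqrt k)$, and $k$ disappears from the base (Section 5.2).

We count states only. Alphabets and the number of colours of an output GBA are unrestricted. The lower bounds do not cover outputs whose acceptance condition uses Fin atoms.

## 2 Preliminaries

An infinite word over a finite alphabet $\Sigma$ is written $w=w_0w_1\ldots$.

### 2.1 Emerson-Lei Acceptance Conditions

Let $\Gamma$ be a set of $k$ *colours*. A *condition* $\alpha$ is a positive Boolean combination of atoms $\mathsf{Inf}(c)$ and $\mathsf{Fin}(c)$ with $c\in\Gamma$. A set $C\subseteq\Gamma$ satisfies $\mathsf{Inf}(c)$ if $c\in C$, and $\mathsf{Fin}(c)$ otherwise. If $C\models\alpha$, we call $C$ a *model*. Throughout, $\alpha$ is a condition with at least one model.

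### 2.2 Emerson-Lei Automata

A TELA is a tuple $\mathcal A=(Q,\delta,I,\Gamma,\alpha)$ with $n=|Q|$ states, initial states $I\subseteq Q$, and transitions $\delta\subseteq Q\times\Sigma\times2^\Gamma\times Q$. A *run* on $w$ is an infinite path of transitions that starts in $I$ and reads $w$. It is *accepting* if the colours it sees infinitely often form a model. The language $\mathcal L(\mathcal A)$ consists of the words with an accepting run. For a finite word $v$, let $\delta(S,v)$ be the set of states reachable from $S$ over $v$.

A TELA is *simple* if it has no parallel transitions, i.e., no two transitions that differ only in their colours. An *Inf-TELA* has no Fin atom. A GBA has a conjunction of Inf atoms as its condition, and a BA has a single Inf atom.

In an Inf-TELA, parallel transitions can be merged by uniting their colours. This preserves the language, because a run can use the copies in turn. So our outputs can always be made simple.

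### 2.3 Profiles

A *profile* from a finite set $S$ to a finite set $S'$ is a set $x\subseteq S\times2^\Gamma\times S'$ of labelled *edges*. The sets $S$ and $S'$ are part of the data. If $S=S'$, then $x$ is a profile *on* $S$. The product
$$xy=\{(p,C\cup D,q)\mid (p,C,v)\in x\text{ and }(v,D,q)\in y\text{ for some }v\}$$
is associative and distributes over unions. Let $1_S=\{(q,\emptyset,q)\mid q\in S\}$, and let $\top_S=S\times2^\Gamma\times S$ be the *full* profile. A *loop* is an edge $(q,C,q)$, and $\mathrm{lp}(x)$ is the set of loops of $x$.

A profile is *onto* if every vertex of $S'$ has an incoming edge. Products of onto profiles are onto. The label of a finite walk is the union of its edge labels. For a finite word $v$, the onto profile $[v]_S$ from $S$ to $\delta(S,v)$ contains $(p,C,q)$ iff $\mathcal A$ has a path over $v$ from $p$ to $q$ with label $C$.

Let $x$ be a profile on $S$. It is *closed* if $1_S\subseteq x$ and $xx\subseteq x$. A *cycle* is a nonempty walk that ends where it starts, and it may repeat vertices and edges. We call $x$ *safe* if no cycle of $x$ is labelled by a model. We use three basic facts.

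- **(P1)** Subsets of safe profiles are safe. For $m\ge1$, $x^m$ is safe iff $x$ is.
- **(P2)** $xy$ is safe iff $yx$ is.
- **(P3)** If $gg=g$, then $g=g\,\mathrm{lp}(g)\,g$.

For (P1), repeat a cycle $m$ times, and for (P2), rotate it. For (P3), expand an edge of $g=g^{|S|+2}$ into a walk and observe that an interior vertex repeats.

Now let $x$ be closed. Suppose that $C$ is inclusion-maximal among the models labelling a loop of $x$ at a vertex $q$, and let
$$K=\{p\mid (p,C,q),(q,C,p)\in x\}.$$
We call $(C,K)$ a *component* of $x$. An edge is *internal* to it if both its ends are in $K$ and its label is a subset of $C$.

**Lemma 1.** *Let $x$ be closed.*

1. *If $(C,K)$ is a component, then $K\times\{C\}\times K\subseteq x$, and every vertex of $K$ can serve as $q$ in its definition. Hence components $(C,K)$ and $(C',K')$ with $C\subseteq C'$ and $K\cap K'\neq\emptyset$ are equal.*
2. *If $(C,K)$ is a component, then a walk between vertices of $K$ with label contained in $C$ uses only internal edges.*
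3. *Every accepting infinite walk in $x$ is eventually internal to one component.*

*Proof.* For (1), compose edges through $q$. In particular, a loop at $p\in K$ with label $D\supseteq C$ yields a loop at $q$ with label $D$. For (2), every vertex of the walk is connected to $q$ in both directions by walks with label $C$.

For (3), the edges used infinitely often form a cycle through some vertex $q$, and its label $D$ is a model. Since $x$ is closed, $(q,D,q)\in x$. Choose a maximal model $C\supseteq D$ labelling a loop at $q$ and apply (2). ∎

## 3 Complementation of TELAs

Rank-based constructions label the levels of the run DAG by rankings and check that no run stays in an even rank forever. We label the levels by profiles and check that no run stays in a component forever. We first describe the labels, then the labelling, and finally the automata.

### 3.1 Saturated Profiles

**Definition 2.** A profile $h$ on $S\subseteq Q$ is *saturated* if it has a *witness*, which is a profile $g$ on $S$ such that

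- **(W1)** $g$ is safe and onto,
- **(W2)** $gg=hg=gh=g$, and
- **(W3)** every profile $z$ on $S$ for which $zg$ is safe satisfies $z\subseteq h$.

For a witness $g$ of $h$ and any profile $z$ on $S$, the definition gives
$$zg\text{ is safe}\iff z\subseteq h\iff zg\subseteq g.\tag{1}$$
Taking $z=1_S$, $z=hh$, and $z=g$ shows that $h$ is closed and contains $g$. Intuitively, $g$ describes a recurring factor of a rejected word, and $h$ contains everything that may happen between its occurrences.

*Example 3.* Let $\Gamma=\{0\}$ and $\alpha=\mathsf{Inf}(0)$. Let $h$ consist of $(p,\emptyset,p)$, both edges from $p$ to $q$, and both loops at $q$. Deleting the loops at $q$ gives a witness. The profile $h$ describes the ranking $\{p\mapsto1,q\mapsto0\}$, and its only component $(\{0\},\{q\})$ is the even rank.

**Lemma 4.** *Let $g$ be a witness of a profile $h$ on $S$.*

1. *No edge of $g$ is internal to a component of $h$.*
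2. *If $x$ is a closed profile on $S$ with $g\subseteq x$ and $\mathrm{lp}(x)\subseteq h$, then $x\subseteq h$.*

*Proof.* (1) If $(p,D,q)\in g$ were internal to $(C,K)$, then $(q,C,p)\in h$ would give $(p,C,p)\in gh=g$. But $g$ is safe.

(2) By (W3), it suffices to show that $xg$ is safe. Suppose it has a cycle labelled by a model $C$. By (P3), this cycle expands into a cycle of $x$ that uses a loop $(v,D,v)\in g$ with $D\subseteq C$. Then $(v,C,v)\in\mathrm{lp}(x)\subseteq h$. Composing the two loops gives $(v,C,v)\in hg=g$, a contradiction. ∎

To relate the labels of different levels, we need canonical witnesses.

**Lemma 5.** *Every saturated profile $h$ has a least witness $c_h$, called its core.*

*Proof.* There are finitely many witnesses, so it suffices to find one below any two witnesses $g,g'$. Choose $m\ge1$ such that $u=(gg')^m$ is idempotent. Since $g,g'\subseteq h$, (W2) gives $u\subseteq g\cap g'$, and $u$ satisfies (W1) and (W2).

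For (W3), let $g_1,\dots,g_j$ be witnesses such that $zg_1\cdots g_j$ is safe. Then $z'=zg_1\cdots g_{j-1}\subseteq h$. If $j\ge2$, then $z'=z'g_{j-1}$ is safe by Equation (1). Induction on $j$ yields $z\subseteq h$. ∎

Let $h$ on $S$ and $h'$ on $S'$ be saturated. A *link* from $h$ to $h'$ is a pair $(x,y)$ of profiles, from $S$ to $S'$ and back, such that $xyx=x$, $yxy=y$, $xy$ is a witness of $h$, and $yx$ is a witness of $h'$. It is a *core link* if $xy=c_h$ and $yx=c_{h'}$.

**Lemma 6.** *If $(x,y)$ is a link from $h$ to $h'$, then $(c_hx,yc_h)$ is a core link. There is at most one core link from $h$ to $h'$.*

*Proof.* Write $g=xy$, $g'=yx$, $c=c_h$, and $c'=c_{h'}$. From $x=gx=xg'$ and $y=g'y=yg$, we get
$$hx=x=xh'\qquad\text{and}\qquad h'y=y=yh.$$
Both $x$ and $y$ are onto because $g'$ and $g$ are. Also $cg=c$, since $c=cc\subseteq cg\subseteq ch=c$.

We claim that $ycx$ is a witness of $h'$. By the above, it is onto and satisfies (W2). It is safe because $ycx\subseteq yhx=g'$. For (W3), suppose that $zycx$ is safe. Then $xzyc$ is safe by (P2), so $xzy\subseteq h$. Hence $xzy=xzyg$ is safe. By (P2), $zg'$ is safe, so $z\subseteq h'$.

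It follows that $c'\subseteq ycx$ and, symmetrically, $c\subseteq xc'y$. The latter gives $ycx\subseteq g'c'g'\subseteq c'$. Therefore $(yc)(cx)=c'$ and $(cx)(yc)=cgc=c$. The two remaining link identities follow from $cc=c$.

For uniqueness, let $(x,y)$ and $(x',y')$ be core links. In the finite monoid $\{z\mid cz=z=zc\}$ with identity $c$, the element $u=xy'$ has the inverse $x'y$. So $u^m=c$ for some $m\ge1$. By (P1), $u=uc$ is safe, and Equation (1) gives $u\subseteq c$. Thus
$$x=xy'x'=ux'\subseteq x'\qquad\text{and}\qquad y'=yxy'=yu\subseteq y.$$
The opposite inclusions follow by symmetry. ∎

The pair $(c_h,c_h)$ is a core link. Core links can be reversed, and consecutive core links $(x,y)$ and $(x',y')$ compose to the core link $(xx',y'y)$. Being linked is therefore an equivalence relation, whose equivalence classes we simply call *classes*. We denote the core link from $h$ to $h'$ by $(c_{hh'},c_{h'h})$. By uniqueness,
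$$c_{hh}=c_h\qquad\text{and}\qquad c_{hh'}c_{h'h''}=c_{hh''}.$$

For $h,h'$ in one class, let $U(h,h')$ be the largest profile $z$ with $zc_{h'h}\subseteq c_h$. Since $c_{h'h}=c_{h'h}c_h$, Equation (1) gives
$$z\subseteq U(h,h')\iff zc_{h'h}\text{ is safe}.\tag{2}$$
In particular, $U(h,h)=h$. Moreover, $U(h,h')U(h',h'')\subseteq U(h,h'')$, because
$$U(h,h')\,U(h',h'')\,c_{h''h'}c_{h'h}\subseteq U(h,h')\,c_{h'}c_{h'h}\subseteq c_h.$$

The *graph* $U$ of a class has a vertex $(h,q)$ for every $h$ in the class and every vertex $q$ of $h$. It has an edge from $(h,p)$ to $(h',q)$ with label $C$ iff $(p,C,q)\in U(h,h')$. We have just shown that $U$ is a closed profile.

The *trace* on $h$ of a component $\kappa=(C,K)$ of $U$ is $K_h=\{q\mid(h,q)\in K\}$. By Lemma 1(1) and $U(h,h)=h$, the map $\kappa\mapsto(C,K_h)$ is a bijection from the components of $U$ with nonempty trace on $h$ to the components of $h$.

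### 3.2 Run DAG Labelling

A *node* is a saturated or full profile on a subset of $Q$. Let $h$ be a node on $S$, let $a\in\Sigma$, and let $h'$ be a node on $\delta(S,a)$. The triple $(h,a,h')$ is

- an *inner move* if $h$ and $h'$ are saturated, lie in one class, and $[a]_S\subseteq U(h,h')$;
- a *jump* if $h=\top_S$ and the triple is not an inner move.

Inner moves and jumps are together called *moves*.

The $i$-th level of the run DAG of $w$ is $S_i=\delta(I,w_0\cdots w_{i-1})$. A *labelling* of $w$ is a sequence of nodes $h_0h_1\ldots$ such that $h_0=\top_I$ and every $(h_i,w_i,h_{i+1})$ is a move. If a labelling has finitely many jumps, it eventually stays in one class. Every run of $\mathcal A$ on $w$ then induces, from some level on, a walk in the graph of this class. A labelling is *good* if it has finitely many jumps and no such walk is eventually internal to one component.

**Lemma 7.** *If $\Gamma\models\alpha$, the unsaturated nodes are the profiles $\top_S$ with $S\ne\emptyset$. Otherwise, all nodes are saturated. In both cases, a labelling with infinitely many inner moves has finitely many jumps.*

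*Proof.* The profile $\top_\emptyset$ is its own witness, and all its moves are inner moves to itself.

Suppose $\Gamma\models\alpha$. A witness $g$ of $\top_S$ with $S\neq\emptyset$ would be nonempty and equal to $\top_Sg\top_S$. It would thus contain a loop labelled $\Gamma$, which is impossible. Hence jumps start only in unsaturated nodes, and none occurs after an inner move.

Suppose $\Gamma\not\models\alpha$. Then $S\times\{\Gamma\}\times S$ is a witness of $\top_S$. For nonempty $S,S'$, the profiles $S\times\{\Gamma\}\times S'$ and $S'\times\{\Gamma\}\times S$ link $\top_S$ to $\top_{S'}$. If $h'$ is linked to $h=\top_S$, then $c_{h'h}=c_{h'h}c_h$ and $c_{h'}=c_{h'h}c_{hh'}$ use only the label $\Gamma$. By Equations (1) and (2), $h'$ is full and $U(h,h')$ contains all edges. So a jump leaves the class of the nonempty full profiles, and no further jump can follow. ∎

The next lemma is the main step of the upper bound.

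**Lemma 8.** *A word $w$ has a good labelling iff $w\notin\mathcal L(\mathcal A)$.*

*Proof.* ($\Rightarrow$) An accepting run would induce an accepting walk in the class graph. By Lemma 1(3), the labelling would not be good.

($\Leftarrow$) Colour each pair $0<i<j$ by the profile $[w_i\cdots w_{j-1}]_{S_i}$. Ramsey's theorem gives positions $0<i_1<i_2<\cdots$, a set $S$, and an idempotent onto profile $e_0$ on $S$ such that, for all $j$,
$$S_{i_j}=S\qquad\text{and}\qquad[w_{i_j}\cdots w_{i_{j+1}-1}]_S=e_0.$$
The profile $e_0$ is safe, as repeating a cycle labelled by a model would give an accepting run.

*Enlarging $e_0$.* Choose $e$ maximal among the safe profiles on $S$ with $e_0\subseteq e$ and $e_0e=e=ee_0$. The profile $ee$ also has these properties, and it contains $e_0e=e$. Hence $ee=e$. Furthermore,
$$\text{every safe profile }z\text{ with }z=eze\text{ is contained in }e.\tag{3}$$
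Indeed, a cycle of $e\cup z$ either lies in $e$ or contracts to a cycle of $z$ with the same label. So $e\cup z$ is safe, and the maximality of $e$ applies.

*The labels.* For $i_j\le i<i_{j+1}$, define the onto profiles
$$x_i=e\,[w_{i_j}\cdots w_{i-1}]_S\qquad\text{and}\qquad y_i=[w_i\cdots w_{i_{j+1}-1}]_{S_i}\,e.$$
Then $x_iy_i=e$ and $x_i[w_i]_{S_i}=x_{i+1}$. The second identity also holds when $i+1=i_{j+1}$, since $ee_0=e$. Now let

- $Y_i$ be the largest profile from $S_i$ to $S$ with $Y_ie=Y_i$ and $x_iY_i\subseteq e$,
- $X_i$ be the largest profile from $S$ to $S_i$ with $eX_i=X_i$ and $X_iY_i\subseteq e$, and
- $h_i$ be the largest profile on $S_i$ with $X_ih_iY_i\subseteq e$.

These exist because each requirement is preserved by unions. We have $y_i\subseteq Y_i$ and $x_i\subseteq X_i$. Thus $X_iY_i=e$ and $1_{S_i}\subseteq h_i$.

We show that $g_i=Y_iX_i$ is a witness of $h_i$. It is idempotent, safe by (P2), and onto because it contains $y_ix_i$. From $X_ih_iY_i\subseteq e$ and the maximality of $Y_i$ and $X_i$, we get $h_iY_i=Y_i$ and $X_ih_i=X_i$. This proves (W2). If $zg_i$ is safe, then $X_izY_i$ is safe, so it lies in $e$ by (3). Hence $z\subseteq h_i$, which proves (W3).

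*The moves.* The pair $(Y_iX_{i+1},Y_{i+1}X_i)$ is a link from $h_i$ to $h_{i+1}$, with products $g_i$ and $g_{i+1}$. By Lemma 6,
$$c_{h_{i+1}h_i}=Y_{i+1}X_ic_{h_i}\subseteq Y_{i+1}X_i.$$
Since $x_i[w_i]_{S_i}Y_{i+1}=x_{i+1}Y_{i+1}\subseteq e$, the maximality of $Y_i$ gives $[w_i]_{S_i}Y_{i+1}\subseteq Y_i$. Therefore $[w_i]_{S_i}c_{h_{i+1}h_i}\subseteq g_i$ is safe, and $(h_i,w_i,h_{i+1})$ is an inner move by (2). Setting $h_i=\top_{S_i}$ for $i<i_1$ completes a labelling with finitely many jumps.

*Goodness.* At every position $i=i_j$, we have $x_i=y_i=e$. So all these positions have the same label $h$ and the same witness $g\supseteq e\supseteq e_0$. A run that is internal to a component from level $i_j$ to level $i_{j+1}$ would give an edge of $e_0$ internal to a component of $h$. This contradicts Lemma 4(1). ∎

### 3.3 Complement Construction

Both complement automata guess a labelling and inspect the components one at a time with a breakpoint set, as in [16, 19, 21].

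A *triple* $(h,\kappa,O)$ consists of a saturated $h$, a component $\kappa=(C,K)$ of its class graph, and a nonempty set $O\subseteq K_h$. Along an inner move $(h,a,h')$, the set $O$ is updated to
$$O'=\{q\in K_{h'}\mid (p,a,D,q)\in\delta\text{ for some }p\in O\text{ and }D\subseteq C\}.$$

**The BA $\mathsf{CB}(\mathcal A)$.** Order the components of each class graph linearly. If $h$ is saturated and has a component, let $\mathit{start}(h)=(h,\kappa,K_h)$ for the first $\kappa$ with nonempty trace on $h$. For every other node, let $\mathit{start}(h)=h$.

The macrostates are all triples and all nodes $h$ with $\mathit{start}(h)=h$. The initial macrostate is $\mathit{start}(\top_I)$. A move $(h,a,h')$ induces one $a$-transition from each macrostate with node $h$:

- A jump leads to $\mathit{start}(h')$.
- An inner move from the macrostate $h$ leads to $\mathit{start}(h')$ and is accepting.
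- An inner move from $(h,\kappa,O)$ with $O'\ne\emptyset$ leads to $(h',\kappa,O')$.
- An inner move from $(h,\kappa,O)$ with $O'=\emptyset$ leads to $(h',\kappa',K'_{h'})$, where $\kappa'=(C',K')$ is the first component after $\kappa$ with nonempty trace on $h'$. If there is none, it leads to $\mathit{start}(h')$ and is accepting.

No other transitions are accepting.

**The GBA $\mathsf{CG}(\mathcal A)$.** The macrostates are all nodes and all triples with $O\neq K_h$. The initial macrostate is $\top_I$. For each component $\kappa$ of the class graph of $h$, we treat $(h,\kappa,K_h)$ as another name for the macrostate $h$, even when $K_h=\emptyset$. There is one colour for each component of each class graph, and one further colour $*$.

- Every move $(h,a,h')$ is a transition.
- For every inner move $(h,a,h')$, the macrostate $(h,\kappa,O)$ has an $a$-transition to $(h',\kappa,O')$ if $O'\ne\emptyset$. If $O'=\emptyset$, it has an $a$-transition to $h'$ with the colour $\kappa$.
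- All transitions arising from inner moves also carry $*$ and all colours belonging to other classes.

**Theorem 9.** $\mathcal L(\mathsf{CB}(\mathcal A))=\mathcal L(\mathsf{CG}(\mathcal A))=\Sigma^\omega\setminus\mathcal L(\mathcal A)$.

*Proof.* By Lemma 8, we must show that each automaton accepts exactly the words with a good labelling.

($\subseteq$) An accepting run projects to a labelling with infinitely many inner moves. By Lemma 7, it has finitely many jumps. Suppose that a run $\rho$ of $\mathcal A$ is internal to $\kappa$ from some level on. Then $\kappa$ has a nonempty trace on all later labels. An inspection of $\kappa$ started after that level keeps the current state of $\rho$ in $O$, so it never ends.

In $\mathsf{CB}(\mathcal A)$, such an inspection would have to start and end between any two sufficiently late accepting transitions. In $\mathsf{CG}(\mathcal A)$, all but finitely many occurrences of the colour $\kappa$ would end such an inspection. Both cases are contradictory, so the labelling is good.

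($\supseteq$) Fix a good labelling. Every inspection after its last jump ends. Otherwise, König's lemma would give an infinite path of internal edges through the sets $O$. This path extends backwards to a run, since all states of a level are reachable.

The labelling determines a run of $\mathsf{CB}(\mathcal A)$. If this run had only finitely many accepting transitions, it would eventually consist of triples with a nondecreasing component. It would then inspect one component forever, which we have excluded.

In $\mathsf{CG}(\mathcal A)$, follow the labelling through nodes until after the last jump. Then inspect the components of the final class cyclically, or keep following the nodes if there are none. Every colour occurs infinitely often. ∎

For a saturated $h$, let $d(h)$ be its number of components, and let
$$\mathit{cut}(h)=\sum_{(C,K)\text{ component of }h}\big(2^{|K|}-2\big).$$
Let $\varepsilon=1$ if $\Gamma\models\alpha$, and $\varepsilon=0$ otherwise. With $h$ ranging over the saturated profiles on all subsets of $\{1,\dots,n\}$, define
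$$B_\alpha(n)=\varepsilon(2^n-1)+\sum_h\big(\max\{1,d(h)\}+\mathit{cut}(h)\big),$$
$$G_\alpha(n)=\varepsilon(2^n-1)+\sum_h\big(1+\mathit{cut}(h)\big).$$

**Theorem 10.** *$\mathsf{CB}(\mathcal A)$ has $B_\alpha(n)$ states, and $\mathsf{CG}(\mathcal A)$ has $G_\alpha(n)$ states.*

*Proof.* Lemma 7 counts the unsaturated nodes. A saturated $h$ has $d(h)$ triples with $O=K_h$ and $\mathit{cut}(h)$ other triples. ∎

Both constructions are effective, since witnesses and links can be found by finite search.

## 4 Optimality of the Construction

We use a variant of Yan's full automata [23]. Our test words generalize those that Schewe and Varghese use for parity automata [21].

Let $Q=\{1,\dots,n\}$ with $n\ge1$. A *row profile* is a profile on $Q$ that agrees with $1_Q$, except possibly on the edges leaving one vertex. The TELA $\mathcal F_n$ has the states $Q$, all of them initial, and the condition $\alpha$. Its letters are the row profiles, and it has a transition $(p,x,C,q)$ whenever $(p,C,q)\in x$. The paths over a finite word are thus described by the product of its letters.

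Two kinds of profiles on $Q$ are products of row profiles.

- A closed profile $H$ is the product, over all $p$, of the row profiles that agree with $H$ on the edges leaving $p$. Indeed, each factor lies between $1_Q$ and $H$, and each edge of $H$ belongs to some factor.
- A set of loops with at most one additional edge is obtained in the same way, provided that the source of the additional edge is treated last.

Fix a model $A$. Call a profile $z$ on $S\subseteq Q$ *realizable* if some nonempty word $\hat z$ has the product $z\cup\{(q,A,q)\mid q\notin S\}$. By the two observations, closed profiles and sets of loops with at most one additional edge are realizable. So are products of realizable profiles.

Let $\mathcal B$ be an Inf-TELA with $m$ states that accepts the complement of $\mathcal L(\mathcal F_n)$. For a state $s$ of $\mathcal B$, define:

- $R(s)$, the union of $\delta(Q,u)$ over all words $u$ that lead $\mathcal B$ from an initial state to $s$;
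- $\Lambda(s)$, the union of $[v]_{R(s)}$ over all words $v$ that lead $\mathcal B$ from $s$ to $s$.

Then $\Lambda(s)$ is a profile on $R(s)$. We count the states of $\mathcal B$ by forcing particular values of $\Lambda$.

Let $H$ be a closed profile on $S$, let $z_0,z_1,\dots$ be realizable profiles on $S$, and let $\iota$ be a word with product $1_S$. The associated *test word* is
$$w=\iota\,\hat H^m\hat z_0\,\hat H^m\hat z_1\cdots.$$
After $\iota$, all runs of $\mathcal F_n$ stay in $S$ at the boundaries of these factors.

If $\mathcal F_n$ rejects $w$, fix an accepting run of $\mathcal B$ on it. The copy of $\hat H^m$ preceding $\hat z_j$ has $m+1$ factor boundaries, so two of them carry the same state $s_j$. We call the first of these two positions the $j$-th *anchor*. At any set of anchors, we may insert words that lead from $s_j$ to $s_j$. The resulting word is still accepted by $\mathcal B$, because $\mathcal B$ has no Fin atoms.

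**Lemma 11.** *Suppose that $\mathcal F_n$ rejects the test word.*

1. *If $z_0,\dots,z_{j-1}$ are onto, then $R(s_j)=S$ and $H\subseteq\Lambda(s_j)$.*
2. *If all $z_j$ contain a witness $g$ of a profile $h$ on $S$, then $H\subseteq\Lambda(s_j)\subseteq h$ for almost all $j$.*

*Proof.* (1) The prefix before the anchor reaches exactly $S$, so $S\subseteq R(s_j)$. The suffix after the anchor is accepted by $\mathcal B$ from $s_j$. It is also accepted by $\mathcal F_n$ from each $q\notin S$, using the loop $(q,A,q)$. Hence $q\notin R(s_j)$. Finally, a positive power of $\hat H$ leads from $s_j$ to itself, so $H\subseteq\Lambda(s_j)$.

(2) All $z_j$ are onto, so part (1) applies. Suppose the second inclusion fails infinitely often. Then one edge $t=(p,D,q)\notin h$ belongs to $\Lambda(s_j)$ for infinitely many $j$. At each of these anchors, insert a word that leads from $s_j$ to itself and has $t$ in its profile.

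By (W3), $\{t\}g$ is not safe. So there are edges $(q,D_1,p),\dots,(q,D_l,p)\in g$ such that $D\cup D_1\cup\dots\cup D_l$ is a model. The profile between consecutive insertions contains $g$, because $1_S\subseteq H$ and $gg=g$. Thus $\mathcal F_n$ can follow $t$ in each inserted word and use the $l$ edges in turn between the insertions. Both automata accept the modified word, a contradiction. ∎

**Lemma 12.** *For every saturated $h$, some state $s$ of $\mathcal B$ has $\Lambda(s)=h$. If $\mathcal B$ is a BA, there are at least $d(h)$ such states.*

*Proof.* Let $g$ be a witness of $h$, let $H=h$, and let $d=d(h)$. If $d=0$, then $h$ is safe. The test word with all $z_j=h$ is then rejected, and Lemma 11 proves the claim.

Otherwise, let $(C_i,K_i)$ for $0\le i<d$ be the components of $h$. Let $L_i$ be the set of loops of $h$ that are not internal to $(C_i,K_i)$, and put $z_j=hL_{j\bmod d}\,h$. By Lemma 4(1) and (P3), $g\subseteq z_j$.

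A run of $\mathcal F_n$ on the test word yields a walk in $h$ that has the same recurring colours and uses an edge of each $L_i$ infinitely often. By Lemma 1(3), it is not accepting. So Lemma 11 gives $\Lambda(s_j)=h$ for almost all $j$.

Now let $\mathcal B$ be a BA. Discard finitely many anchors so that every remaining anchor state satisfies $\Lambda(s_j)=h$ and recurs at infinitely many anchors. Split the rest of the run into *segments* between consecutive anchors. Choose a segment with an accepting transition, say from $s_j$ to $s_{j+1}$. Later segments lead from $s_{j+1}$ back to $s_j$. Removing repetitions from this return path gives an accepting cycle of segments whose starting states are pairwise distinct.

Each segment reads exactly one of the words $\hat z_0,\hat z_1,\dots$. If the cycle has fewer than $d$ segments, some index $i$ is not used in it. Take $q\in K_i$. By Lemma 1(1), the loop $(q,C_i,q)$ belongs to $h$ and to every $L_{i'}$ with $i'\ne i$. Therefore the word that reaches the $j$-th anchor and then repeats the cycle forever is accepted by both automata. This contradiction shows that the cycle contains at least $d$ distinct anchor states. ∎

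It remains to force the breakpoint sets. Let $(C,K)$ be a component of a saturated $h$, and let $\emptyset\ne O\subsetneq K$. The *cut* $h[C,O]$ is obtained from $h$ by deleting all edges from $O$ to $K\setminus O$ whose label is contained in $C$.

A cut has the same loops as $h$, and it contains every witness of $h$ by Lemma 4(1). It is also closed: by Lemma 1(2), a walk from $O$ to $K\setminus O$ with label contained in $C$ must use a deleted edge.

**Lemma 13.** *For every cut $H=h[C,O]$, some state $s$ of $\mathcal B$ has $\Lambda(s)=H$.*

*Proof.* Let $g$ be a witness of $h$. Choose an edge $t$ with label $C$ from $K\setminus O$ to $O$, and let every $z_j$ be
$$z=H\,(\mathrm{lp}(g)\cup\{t\})\,H.$$
Then $z$ contains $g$ and $(K\setminus O)\times\{C\}\times O$.

We first show that the test word is rejected. An accepting run would yield an accepting walk in $H\subseteq h$ that uses $\mathrm{lp}(g)\cup\{t\}$ infinitely often. This walk is eventually internal to a component of $h$. By Lemma 4(1), it eventually avoids $g$, so it uses $t$ infinitely often. By Lemma 1(1), the component is therefore $(C,K)$. But $H$ has no internal edge from $O$ to $K\setminus O$, so the walk cannot keep returning to the source of $t$.

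Lemma 11 now gives $H\subseteq\Lambda(s_j)\subseteq h$ for all $j$ from some $j_0$ on. Suppose that the first inclusion is strict for all these $j$. At each such anchor, insert a word that leads from $s_j$ to itself and whose profile contains a deleted edge $(p_j,D_j,q_j)$. Here $p_j\in O$, $q_j\in K\setminus O$, and $D_j\subseteq C$.

The profile between consecutive anchors contains $z$, and hence $(q_j,C,p_{j+1})$. So $\mathcal F_n$ has a run on the modified word that sees exactly the colours $C$ infinitely often. Both automata accept this word, a contradiction. ∎

**Lemma 14.** *No cut is saturated, and a cut $h[C,O]$ determines $h$, $C$, and $O$.*

*Proof.* Suppose that $H$ is $h$ or a cut of $h$, and also $h'$ or a cut of $h'$, where $h$ and $h'$ are saturated. For a witness $g$ of $h$, we have $g\subseteq H\subseteq h'$ and $\mathrm{lp}(h')=\mathrm{lp}(H)\subseteq h$. Lemma 4(2) gives $h'\subseteq h$, and symmetry gives $h=h'$.

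If $H=h[C,O]$, then $h\setminus H$ is nonempty, its largest label is $C$, and its set of sources is $O$. ∎

We can now prove the main result.

**Theorem 15.** *Let $\alpha$ be satisfiable and $n\ge1$. Over all $n$-state TELAs with condition $\alpha$, with parallel transitions and arbitrary finite alphabets allowed, the maximum number of states of a smallest complement BA is exactly $B_\alpha(n)$. For complement GBAs, and also for complement Inf-TELAs, it is exactly $G_\alpha(n)$.*

*Proof.* The upper bounds are Theorems 9 and 10. For the lower bounds, consider $\mathcal F_n$. Lemmas 12–14 provide pairwise distinct states for all terms of the sums over $h$ in $B_\alpha(n)$ and $G_\alpha(n)$.

For an unsaturated node $\top_S$, take $H=\top_S$ and all $z_j=\emptyset$. The test word has no run in $\mathcal F_n$, and Lemma 11(1) gives $\Lambda(s_0)=\top_S$. This profile is neither saturated nor a cut. We thus obtain the remaining $\varepsilon(2^n-1)$ states. ∎

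**Corollary 16.** *For satisfiable $\alpha$ and $n\ge1$, there is a simple TELA with condition $\alpha$, $n+1$ states, and $n(2^k+1)+1$ letters whose complement needs at least $B_\alpha(n)$ states as a BA and at least $G_\alpha(n)$ states as an Inf-TELA.*

*Proof.* Take the states $Q\cup\{\star\}$, the initial states $Q$, and the letters with the following profiles, for $p,q\in Q$ and $C\subseteq\Gamma$:
$$\mathit{lift}_p=1_{Q\setminus\{p\}}\cup\{(p,\emptyset,\star)\},\qquad \mathit{copy}_{C,q}=1_{Q\cup\{\star\}}\cup\{(\star,C,q)\},\qquad \mathit{drop}=1_Q.$$
This automaton is simple. The row profile whose edges leaving $p$ are $(p,C_1,q_1),\dots,(p,C_l,q_l)$ is the product of the word
$$\mathit{lift}_p\,\mathit{copy}_{C_1,q_1}\cdots\mathit{copy}_{C_l,q_l}\,\mathit{drop}.$$
Given a complement of the simple automaton, contract each path over such a word into one transition carrying all colours of the path. The result is a complement of $\mathcal F_n$ with the same states and the same acceptance condition. ∎

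## 5 Complexity for TELAs and their Subclasses

Theorem 15 reduces the cost of complementation to counting saturated profiles. We count them exactly for generalized Rabin conditions and then estimate their number in general.

### 5.1 Generalized Rabin Automata

For $r\ge1$ and $\ell\ge0$, let
$$\alpha=\bigvee_{j=1}^r\Big(\mathsf{Fin}(b_j)\wedge\bigwedge_{i=1}^{\ell}\mathsf{Inf}(\gamma_{j,i})\Big),$$
where $\Gamma$ consists of these $r(\ell+1)$ distinct colours. Every generalized Rabin automaton with $r$ pairs and at most $\ell$ Inf atoms per pair can be recoloured to use this condition. The case $\ell=1$ is Rabin acceptance, and $\ell=0$ is generalized co-Büchi acceptance.

A *ranking* of $S$ is a pair $(f,\mu)$. Here $f\colon S\to\{0,\dots,2m\}$, for some $m\ge0$, takes every odd value in this range, and $\mu$ assigns an index in $\{1,\dots,\ell\}$ to each of these odd values. Let $h_j(f,\mu)$ be the closed profile of all edges $(p,D,q)$ such that

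- $b_j\in D$, or
- $f(p)>f(q)$, or
- $f(p)=f(q)$ is even, or
- $f(p)=f(q)$ is odd and $\gamma_{j,\mu(f(p))}\notin D$.

The definition has the following immediate consequence.

**(R)** A cycle of $h_j(f,\mu)$ whose label satisfies the $j$-th pair stays in one even rank.

**Lemma 17.** *The map $(f_j,\mu_j)_{j\le r}\mapsto h=\bigcap_jh_j(f_j,\mu_j)$ is a bijection from the $r$-tuples of rankings of $S$ to the saturated profiles on $S$. With $E_j=\Gamma\setminus\{b_j\}$, the components of $h$ are the pairs $(E_j,f_j^{-1}(i))$, where $i$ is an even value taken by $f_j$.*

*Proof.* We repeatedly use that an edge carrying all $b_{j'}$ with $j'\neq j$ belongs to $h$ iff it belongs to $h_j(f_j,\mu_j)$.

*The image is saturated.* Let $L\subseteq h$ consist of all loops $(q,\Gamma,q)$ and, whenever $f_j(q)$ is odd, the loop at $q$ with label $E_j\setminus\{\gamma_{j,\mu_j(f_j(q))}\}$. Since $h$ is closed, $g=hLh$ is onto and satisfies (W2). A cycle of $g$ satisfying the $j$-th pair would expand into a cycle of $h$ through a loop of $L$ that avoids $b_j$. Such a loop lies in an odd $f_j$-rank, contrary to (R). Hence $g$ is safe.

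For (W3), let $t=(p,D,q)\notin h_j(f_j,\mu_j)$. Then $D\subseteq E_j$, and some vertex $v$ has an odd rank with $f_j(p)\le f_j(v)\le f_j(q)$. Let $E'=E_j\setminus\{\gamma_{j,\mu_j(f_j(v))}\}$. In $h$, go from $q$ to $v$, take the loop $(v,E',v)$, and go on to $p$. For the first and last step, use the label $E_j$ if the rank drops and $E'$ otherwise. This gives an edge of $g$. Together with $t$, it forms a cycle labelled $E_j$, since either a rank drops or $D$ contains the missing colour. So $\{t\}g$ is not safe.

*Surjectivity.* Let $h$ be saturated with witness $g$, and fix $j$. Consider the strongly connected classes of the edges of $h$ that avoid $b_j$. Mark such a class if it contains a loop of $g$ that avoids $b_j$. The $b_j$-free edges inside a marked class miss some colour $\gamma_{j,i}$, as otherwise $hg=g$ would contain a loop satisfying the $j$-th pair.

Order these classes so that $b_j$-free edges never lead upwards. Give the marked classes the ranks $1,3,\dots$ from the bottom, and let $\mu_j$ select a missing colour for each. Give every other class twice the number of marked classes below it. Doing this for all $j$ yields rankings with $h\subseteq h':=\bigcap_jh_j(f_j,\mu_j)$.

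By (P3), a cycle of $h'g$ satisfying the $j$-th pair would expand into a cycle of $h'$ through a marked class, contrary to (R). So $h'g$ is safe, and $h'\subseteq h$ by (W3).

*Injectivity.* Let $D_j=\{b_{j'}\mid j'\ne j\}$. Then $(p,D_j,q)\in h$ iff $f_j(p)\ge f_j(q)$. Also, $(q,D_j\cup\{\gamma_{j,i}\},q)\notin h$ iff $f_j(q)$ is odd and has the index $i$. Since no odd value is skipped, this determines $(f_j,\mu_j)$.

*Components.* By (R), a loop at $q$ satisfying the $j$-th pair exists only if $f_j(q)$ is even. In that case, $(q,E_j,q)\in h$, and $E_j$ contains every label satisfying this pair. The sets $E_j$ are pairwise incomparable. Finally, edges labelled $E_j$ connect such a $q$ in both directions exactly to the vertices of the same $f_j$-rank. ∎

Let $T_s$ be the number of rankings of an $s$-element set, and let $P_s$ count those that take no even value. Let $V_s$ count rankings together with a nonempty subset of one even rank. Let $V'_s$ count those for which this subset is a proper subset of its rank.

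A ranking is an alternating sequence of possibly empty even ranks and nonempty indexed odd ranks. So, with $F(t)=1-\ell\,\mathrm e^t(\mathrm e^t-1)$, the exponential generating functions of $T,P,V,V'$ are, respectively,
$$\frac{\mathrm e^t}{F(t)},\qquad\frac1{1-\ell(\mathrm e^t-1)},\qquad\frac{\mathrm e^t(\mathrm e^t-1)}{F(t)^2},\qquad\frac{(\mathrm e^t-1)^2}{F(t)^2}.$$

**Theorem 18.** *For the generalized Rabin condition above,*
$$B_\alpha(n)=\sum_{s=0}^n\binom ns\big(P_s^r+rT_s^{r-1}V_s\big),\qquad G_\alpha(n)=\sum_{s=0}^n\binom ns\big(T_s^r+rT_s^{r-1}V'_s\big).$$
*For fixed $r,\ell\ge1$, both numbers are*
$$\Theta\big(n\,(n!\,\lambda_\ell^{-n})^r\big)=\Theta\big(n^{1+r/2}(\beta_\ell n)^{nr}\big),$$
*where $\lambda_\ell=\ln\frac{1+\sqrt{1+4/\ell}}2$ and $\beta_\ell=1/(\mathrm e\lambda_\ell)$.*

*Proof.* Since $\Gamma\not\models\alpha$, the exact formulae follow from Lemma 17.

Let $\ell\ge1$ and $\lambda=\lambda_\ell<1$. The zeros of $F$ are the solutions of $\mathrm e^t=(1\pm\sqrt{1+4/\ell})/2$. The zero $\lambda$ is simple, and all other zeros have modulus at least $\pi$. The numerators above do not vanish at $\lambda$. Extracting coefficients at this dominant pole gives
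$$T_s=\Theta(s!\lambda^{-s})\qquad\text{and}\qquad V_s,V'_s=\Theta(s\cdot s!\lambda^{-s}).$$
The terms with $s=n$ give the lower estimate. For the upper estimate, use $P_s\le T_s$, the monotonicity of $s!\lambda^{-s}$, and $\sum_s\binom ns s!\lambda^{-s}\le\mathrm e^{\lambda}n!\lambda^{-n}$. Stirling's formula gives the second form. ∎

The unrounded GBA bound of [13] is $O(\ell^{nr}\mathit{tight}(n+1)^r)$, where $\mathit{tight}(n)=\Theta(n!\lambda_1^{-n})$ counts tight rankings. For Rabin automata, Theorem 18 saves a factor $\Theta(n^{r-1})$, produces a BA, and shows that the exponential base of [13] is optimal.

For $\ell\ge2$, the saving is exponential. Indeed, $\ell\lambda_\ell=\lambda_\ell/(\mathrm e^{\lambda_\ell}(\mathrm e^{\lambda_\ell}-1))$ increases strictly to $1$, so $\beta_\ell/\ell$ decreases strictly to $1/\mathrm e$. For example, $\beta_2\approx1.18$ and $\beta_3\approx1.57$ replace $2\beta_1\approx1.53$ and $3\beta_1\approx2.29$.

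For $\ell=0$, we have $T_s=1$ and $V_s=2^s-1$, and $P_s=0$ unless $s=0$. This gives a closed form.

**Corollary 19.** *For the generalized co-Büchi condition with $r\ge1$ colours, $B_\alpha(n)=r(3^n-2^n)+1$.*

### 5.2 General TELAs

Let $k\ge1$ and $W=\binom k{\lfloor k/2\rfloor}$. By the theorems of Sperner and Dilworth, every antichain in $2^\Gamma$ has at most $W$ members, and $2^\Gamma$ can be partitioned into $W$ chains. Fix such a partition.

Let $u_k$ be the number of union-closed subfamilies of $2^\Gamma$. We use Alekseev's theorem [1] (see also [17]) that
$$\log_2u_k=(1+o(1))\,W\qquad\text{as }k\to\infty.\tag{4}$$

**Lemma 20.** *For every condition on $k$ colours, an $s$-element set $S$ carries at most $(2^ss!)^Wu_k^{2s}$ saturated profiles.*

*Proof.* Let $h$ be saturated. For $C\subseteq\Gamma$, the *$C$-blocks* are the strongly connected classes of the edges of $h$ whose label is contained in $C$. They become coarser as $C$ grows. The *leader* of a block is its least vertex in a fixed numbering of $S$.

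For each chain, there is a linear order on $S$ with two properties for every $C$ in the chain. First, the $C$-blocks are intervals. Second, edges with label contained in $C$ that join different $C$-blocks lead downwards. To obtain this order, sort the blocks of the largest member of the chain topologically. Then sort the blocks of the next member within each of them, and continue in this way.

We record the following data about $h$:

1. such an order for each chain;
2. for each $q$, the family of labels of the loops at $q$;
3. for each $q$, the family of sets $C$ for which $q$ is not the leader of its $C$-block;
4. for each $q$ and each chain, one bit saying whether the leader of $q$'s block lies above or below $q$ at the first member of the chain where $q$ is not a leader (the bit is $0$ if there is no such member).

The families in item 2 are union-closed because $h$ is closed. Those in item 3 are upward closed, and hence also union-closed. So there are at most $(s!)^Wu_k^{2s}2^{sW}$ records. We show that a record determines $h$.

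First, it determines all blocks. Go up a chain, starting from the partition into singletons. Each new block is an interval formed from old blocks, and it contains exactly one new leader. The new leaders are known from item 3. An old block whose leader ceases to be a leader joins the nearest new leader on the side given by item 4.

Now let saturated profiles $h$ and $h'$ have the same record. Consider a cycle of $h\cup h'$ through $q$ with label $C$. By item 1, it stays in the common $C$-block of $q$. Each of its edges, say with label $D$, therefore extends within $h$ or within $h'$ to a cycle through $q$ with a label between $D$ and $C$. So $C$ is a union of members of the family in item 2, and $(q,C,q)\in h$.

Consequently, the least closed profile containing $h\cup h'$ has no loops outside $h$. Lemma 4(2) gives $h'\subseteq h$, and symmetry gives $h=h'$. ∎

**Theorem 21.** *For all $n,k\ge1$, with $\alpha$ ranging over the satisfiable conditions on $k$ colours,*
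$$(n!)^W\le\max_\alpha G_\alpha(n)\le\max_\alpha B_\alpha(n)\le W\,4^n\,(2^nn!)^W\,u_k^{2n}.$$
*In particular, both maxima lie between $(n/\mathrm e)^{nW}$ and $(cn)^{nW}$ for an absolute constant $c$.*

*Proof.* For the upper bound, fix a saturated $h$ and a nonempty set $O$. By Lemma 1(1), the components of $h$ containing $O$ have pairwise incomparable colour sets. Hence $h$ contributes at most $W(2^n-1)$ macrostates to the BA. Each of the $2^n$ subsets of $Q$ carries at most one unsaturated node, so Lemma 20 gives the displayed bound. By (4), this bound equals $(n!)^W(8+o(1))^{nW}$, where $o(1)$ tends to zero as $k\to\infty$, uniformly in $n$. This yields the constant $c$.

For the lower bound, let the models of $\alpha$ be the $W$ sets of size $\lceil k/2\rceil$. Choose a linear order $<_C$ on $Q$ for each model $C$, and let
$$x=1_Q\cup\{(p,C,q)\mid C\models\alpha,\ q<_Cp\}.$$
A cycle of $x$ labelled by a model $C$ could use only edges labelled $\emptyset$ or $C$, and at least one of the latter. These descend strictly in $<_C$, so $x$ is safe.

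Extend $x$ to a maximal safe profile $h$ on $Q$. Since $hh\supseteq h$ is safe, $h$ is closed. If $zh$ is safe, then so is $h\cup z$, because every cycle that uses an edge of $z$ contracts to a cycle of $zh$. Thus $z\subseteq h$, and $h$ is its own witness.

For $p\neq q$, the safe profile $h$ cannot contain both $(p,C,q)$ and $(q,C,p)$ for a model $C$. It therefore determines all the chosen orders. So there are at least $(n!)^W$ saturated profiles. ∎

## 6 Related Work

The closest work on unrestricted TELAs is that of Havlena, Lengál, and Šmahlíková [13], whose bounds are improved by Theorems 18 and 21. Earlier, Safra and Vardi [18] proved doubly exponential bounds for Emerson-Lei complementation. Alexaj et al. [2] obtain smaller complements under the structural restriction to elevator automata. For Rabin automata, Kupferman and Vardi [15] gave a rank-based construction, and Cai, Zhang, and Luo [7] gave an almost tight lower bound using several independent rankings. The independent orders in the proof of Theorem 21 follow that idea. Streett and parity complementation were studied by Cai and Zhang [6].

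Our method is closest to the work of Schewe and Varghese on generalized Büchi automata [20] and parity automata [21]. Attaching one Inf index to each odd rank goes back to [20]. The parity construction of [21] inspects one part of a tree at a time and is optimal within a factor $4n+1$. Its lower bound uses one periodic word per tree, with long repetitions of a letter separated by a more restrictive letter. Lemma 11 extends this argument to saturated profiles. Lemmas 12–14 also account for the states spent on acceptance, which makes the bounds exact. Boker, Kupferman, and Rosenberg [3] had shown that the breakpoint construction is asymptotically optimal for alternation removal.

Transition profiles and the use of Ramsey's theorem originate with Büchi [5] and Sistla, Vardi, and Wolper [22]. Breuers, Löding, and Olschewski [4] reduced the size of Ramsey-based Büchi complements by merging profiles. Level rankings are due to Kupferman and Vardi [14], tight rankings to Friedgut, Kupferman, and Vardi [11], breakpoints to Miyano and Hayashi [16], and the inspection of one rank at a time to Schewe [19].

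Several other ingredients have classical counterparts. Passing to a maximal safe graph resembles saturation in the theory of universal graphs [8]. The pairs $(X_i,Y_i)$ in Lemma 8 are maximal factorizations in the spirit of Conway [9], and links express the usual conjugacy of idempotents in a semigroup. Counting along a chain partition of the Boolean lattice goes back to work on monotone Boolean functions, such as Hansel's [12].

## References

1. V. B. Alekseev. On the number of intersection semilattices (in Russian). *Diskretnaya Matematika* 1:129–136, 1989.
2. O. Alexaj, V. Havlena, O. Lengál, Y. Li, N. Mazzocchi. Complementing Emerson-Lei elevator automata (technical report). arXiv:2606.26768, 2026.
3. U. Boker, O. Kupferman, A. Rosenberg. Alternation removal in Büchi automata. *ICALP*, 2010.
4. S. Breuers, C. Löding, J. Olschewski. Improved Ramsey-based Büchi complementation. *FoSSaCS*, 2012.
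5. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, Stanford University Press, 1962.
6. Y. Cai, T. Zhang. Tight upper bounds for Streett and parity complementation. *CSL*, 2011.
7. Y. Cai, T. Zhang, H. Luo. An improved lower bound for the complementation of Rabin automata. *LICS*, 2009.
8. T. Colcombet, N. Fijalkow. Universal graphs and good for games automata: new tools for infinite duration games. *FoSSaCS*, 2019.
9. J. H. Conway. *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.
10. E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Sci. Comput. Program.* 8(3):275–306, 1987.
11. E. Friedgut, O. Kupferman, M. Y. Vardi. Büchi complementation made tighter. *Int. J. Found. Comput. Sci.* 17(4):851–868, 2006.
12. G. Hansel. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris* 262:1088–1090, 1966.
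13. V. Havlena, O. Lengál, B. Šmahlíková. Complementation of Emerson-Lei automata (technical report). arXiv:2410.11644, 2024.
14. O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.* 2(3):408–429, 2001.
15. O. Kupferman, M. Y. Vardi. Complementation constructions for nondeterministic automata on infinite words. *TACAS*, 2005.
16. S. Miyano, T. Hayashi. Alternating finite automata on $\omega$-words. *Theor. Comput. Sci.* 32(3):321–330, 1984.
17. N. Pippenger. Entropy and enumeration. Technical Report TR-98-02, University of British Columbia, 1998.
18. S. Safra, M. Y. Vardi. On $\omega$-automata and temporal logic. *STOC*, 1989.
19. S. Schewe. Büchi complementation made tight. *STACS*, 2009.
20. S. Schewe, T. Varghese. Tight bounds for the determinisation and complementation of generalised Büchi automata. *ATVA*, 2012.
21. S. Schewe, T. Varghese. Tight bounds for complementing parity automata. *MFCS*, 2014. arXiv:1406.1090.
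22. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theor. Comput. Sci.* 49:217–237, 1987.
23. Q. Yan. Lower bounds for complementation of $\omega$-automata via the full automata technique. *Log. Methods Comput. Sci.* 4(1), 2008.
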